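\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\varepsilon}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsc{Demiclosedness Principles\\ without strong convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The demiclosedness principle is false if its strong convergence hypothesis is
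replaced by weak convergence. We ask whether it can be restored by looking at
further iterates: for which sets $K$ of exponents does $T^kz_n\weakly z$, for
every $k\in K$, force $z$ to be a fixed point of the nonexpansive operator
$T$? We characterize these sets in terms of measures on the unit circle. If
the $j$th element of $K$ is $O(j^2)$, then the only obstruction is a
congruence, and this growth rate is optimal. For instance, the squares work,
while the primes and the Fibonacci numbers do not. We also describe all weak
limits of orbits and give an application to Peaceman-Rachford splitting.
\end{abstract}

\section{Introduction}

Unless stated otherwise,
\begin{equation}
\text{$X$ denotes a real Hilbert space, with norm $\|\cdot\|$,}
\end{equation}
and $\NN=\{0,1,2,\ldots\}$. Our notation is that of \cite{Bau,BC}. In
particular, $\weakly$ stands for weak convergence and $P_C$ for the projector
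onto $C$. An operator $T\colon X\to X$ is \emph{nonexpansive} if it is
$1$-Lipschitz, and \emph{firmly nonexpansive} if $2T-\Id$ is nonexpansive.
We start from the following classical result.

\begin{fact}[Browder]\label{f:Browder} {\rm (See \cite{Browder}.)}
If $T\colon X\to X$ is nonexpansive, $z_n\weakly z$, and $z_n-Tz_n\to0$,
then $Tz=z$.
\end{fact}

Bauschke \cite{Bau} showed that the strong convergence in this statement can
be distributed over two orthogonal affine subspaces, or over several
operators. From this he obtained a short proof of Svaiter's theorem
\cite{Svaiter} on the Douglas-Rachford algorithm. Bartz, Campoy and Phan
\cite{BCP} extended these principles to cocoercive and conically averaged
operators. All of them retain a hypothesis of strong convergence. The
possibility of dropping it is raised in \cite[Remark~1.3]{Bau}, and is ruled
out there by an example that goes back to Zarantonello \cite{Zara}.

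\begin{example}\label{ex:Zara}
Let $C$ be the closed unit ball of $\ell_2(\NN)$, let $(e_n)_\nnn$ be the
canonical basis, and set $T=\Id-P_C+e_0/\sqrt2$ and $z_n=e_0+e_n$. Then $T$ is
firmly nonexpansive, $z_n\weakly e_0$, and $Tz_n\weakly e_0$. However,
$Te_0=e_0/\sqrt2$.
\end{example}

In this example $T$ is applied only once, whereas the hypotheses of
Fact~\ref{f:Browder} give $T^kz_n\weakly z$ for \emph{every} $k\in\NN$. It is
natural to ask how much of this purely weak information is needed.

\begin{definition}
A set $K\subseteq\NN$ containing $0$ is \emph{demiclosing} if, for every real
Hilbert space $X$, every nonexpansive $T\colon X\to X$, every sequence
$(z_n)_\nnn$ in $X$, and every $z\in X$,
\begin{equation}\label{e:WDP}
\big[\;(\forall k\in K)\quad T^kz_n\weakly z\;\big]
\quad\Rightarrow\quad Tz=z.
\end{equation}
\end{definition}

Each demiclosing set yields a strengthening of Fact~\ref{f:Browder}. (For the
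conclusion $z-Tz=x$, apply \eqref{e:WDP} to $x+T$.) Example~\ref{ex:Zara} says
that $\{0,1\}$ is not demiclosing.

The purpose of this paper is to determine the demiclosing sets. No finite set
is demiclosing. An infinite set $K=\{0=k_0<k_1<\cdots\}$ fails to be
demiclosing exactly when some probability measure $\mu$ on the unit circle,
other than the point mass at $1$, has Fourier coefficients satisfying
\begin{equation}
\sum_{j\in\NN}\;\sup_{i\in\ZZ}\,
\big|\widehat\mu(i+k_{j+1})-\widehat\mu(i+k_j)\big|<+\infty
\end{equation}
(Theorem~\ref{t:main}). If $k_j=O(j^2)$, this happens only when all large
elements of $K$ lie in one residue class modulo some $q\ge2$
(Theorem~\ref{t:quad}). No weaker upper bound on $k_j$ has this consequence
(Theorem~\ref{t:sharp}).

The closest earlier result we know of is Bruck's theorem \cite{Bruck78}: if
$T$ has a fixed point and $T^nx-T^{n+1}x\weakly0$, then $(T^nx)_\nnn$ converges
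weakly to a fixed point. This corresponds to $K=\NN$, with $(z_n)_\nnn$ taken
from a single orbit. The case $K=\NN$ of \eqref{e:WDP} is elementary, and we do
not regard it as new. Iterates also appear in the demiclosedness principles
for asymptotically nonexpansive operators \cite{LTX}, where the hypothesis is
on the norms $\|z_n-T^kz_n\|$. Our criterion is related to rigidity sequences
\cite{BJLR,EG} and to the subgroups of the circle studied in \cite{HMP}, but
convergence of the powers $\lambda^k$ along $K$ does not decide the question
(Example~\ref{ex:Fib}). To our knowledge, sets other than $\NN$ and $\{0,1\}$
have not been considered in \eqref{e:WDP}.

Section~\ref{s:2} describes the weak limits of orbits, and Section~\ref{s:3}
contains the characterization of demiclosing sets. Sets of polynomial growth
are treated in Section~\ref{s:4}, which includes a version for uniformly convex
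Banach spaces. Section~\ref{s:5} concerns the Peaceman-Rachford algorithm.

\section{Weak Limits of Orbits}\label{s:2}

Our first result iterates Opial's proof \cite{Opial} of Fact~\ref{f:Browder}.

\begin{theorem}[Multi-Operator Principle]\label{t:chain}
Let $(T_k)_{k\in\NN}$ be nonexpansive operators on $X$. For each $k\in\NN$, let
$(z_{k,n})_\nnn$ be a sequence in $X$ such that, as $n\to\infty$,
\begin{equation}
z_{k,n}\weakly y_k\quad\text{and}\quad z_{k+1,n}-T_kz_{k,n}\to0.
\end{equation}
Then there are numbers $\ve_k\ge0$ such that
$\sum_k\ve_k\le\varliminf_n\|z_{0,n}-y_0\|^2$ and
\begin{equation}\label{e:chain}
(\forall k\in\NN)(\forall x\in X)\quad
\|y_{k+1}-T_kx\|^2\le\|y_k-x\|^2+\ve_k.
\end{equation}
\end{theorem}
\begin{proof}
By a diagonal argument, we may assume that $r_k=\lim_n\|z_{k,n}-y_k\|^2$ exists
for every $k$ and that $r_0$ is the lower limit in the statement. Expanding the
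square gives
\begin{equation}\label{e:Opial}
(\forall k\in\NN)(\forall x\in X)\quad
\|z_{k,n}-x\|^2\to r_k+\|y_k-x\|^2.
\end{equation}
Letting $n\to\infty$ in $\|T_kz_{k,n}-T_kx\|^2\le\|z_{k,n}-x\|^2$, we obtain
\eqref{e:chain} with $\ve_k=r_k-r_{k+1}$. The choice $x=y_k$ shows that
$\ve_k\ge0$, and $\sum_k\ve_k\le r_0$ by telescoping.
\end{proof}

\begin{corollary}\label{c:chain}
Let $T\colon X\to X$ be nonexpansive.
\begin{enumerate}
\item[\rm(i)] If, in Theorem~\ref{t:chain}, $(T_k,y_k,y_{k+1})=(T,z,y)$ for
infinitely many $k$, then $Tz=y$. In particular, $\NN$ is demiclosing.
\item[\rm(ii)] If $T^kz_n\weakly z$ for $k=0,1,\ldots,N$, then
$N\|z-Tz\|^2\le\varliminf_n\|z_n-z\|^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{e:chain}, $\|y_{k+1}-T_ky_k\|^2\le\ve_k$. This gives (i). For (ii),
take $T_k=T$ if $k<N$ and $T_k=\Id$ if $k\ge N$.
\end{proof}

The next theorem shows that inequalities of the type \eqref{e:chain} are the
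only constraints on a weak limit of orbits. As in the counterexamples of
\cite{GL,BT}, we prescribe the operator on a small set and then use the
Kirszbraun-Valentine theorem \cite{Val}: a nonexpansive map from a subset of a
Hilbert space into that space has a nonexpansive extension to the whole space.

\begin{theorem}[weak limits of orbits]\label{t:real}
Let $S\subseteq X$, let $T_0\colon S\to X$ be nonexpansive, and let
$(y_k)_{k\in\NN}$ be a sequence in $X$. Then the following are equivalent.
\begin{enumerate}
\item[\rm(i)] There are a Hilbert space $Y\supseteq X$, a nonexpansive
extension $T\colon Y\to Y$ of $T_0$, and a sequence $(z_n)_\nnn$ in $Y$ such
that $T^kz_n\weakly y_k$ for every $k\in\NN$.
\item[\rm(ii)] There is a summable sequence of numbers $\ve_k\ge0$ such that,
for all $x\in S$ and all $k,l\in\NN$,
\begin{subequations}\label{e:ab}
\begin{align}
\|y_{k+1}-T_0x\|^2&\le\|y_k-x\|^2+\ve_k,\label{e:a}\\
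\|y_{k+1}-y_{l+1}\|^2&\le\|y_k-y_l\|^2+\ve_k+\ve_l.\label{e:b}
\end{align}
\end{subequations}
\end{enumerate}
Given {\rm(ii)}, one can take $Y=X\oplus\ell_2(\NN\times\NN)$ and
$\|z_n-y_0\|^2=\sum_k\ve_k$ in {\rm(i)}.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Apply Theorem~\ref{t:chain} in $Y$, with $T_k=T$ and
$z_{k,n}=T^kz_n$. This gives \eqref{e:a}. Now put $x=T^lz_n$ in
\eqref{e:chain} and let $n\to\infty$ along the subsequence chosen in that
proof. By \eqref{e:Opial},
$\|y_{k+1}-y_{l+1}\|^2+r_{l+1}\le\|y_k-y_l\|^2+r_l+\ve_k$, which is
\eqref{e:b}.

(ii)$\Rightarrow$(i): Let $(e_{k,n})$ be the canonical basis of
$\ell_2(\NN\times\NN)$, and set
\begin{equation}
r_k=\sum_{l\ge k}\ve_l\quad\text{and}\quad
p_{k,n}=y_k+\sqrt{r_k}\,e_{k,n}\in Y.
\end{equation}
If $x\in S$ and $(k,n)\ne(l,m)$, then \eqref{e:ab} yields
\begin{subequations}
\begin{align}
\|p_{k+1,n}-T_0x\|^2&=\|y_{k+1}-T_0x\|^2+r_{k+1}\le\|p_{k,n}-x\|^2,\\
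\|p_{k+1,n}-p_{l+1,m}\|^2&=\|y_{k+1}-y_{l+1}\|^2+r_{k+1}+r_{l+1}
\le\|p_{k,n}-p_{l,m}\|^2.
\end{align}
\end{subequations}
Hence $x\mapsto T_0x$ and $p_{k,n}\mapsto p_{k+1,n}$ together define a
single-valued nonexpansive map. Extend it to a nonexpansive $T\colon Y\to Y$,
and set $z_n=p_{0,n}$. Then $T^kz_n=p_{k,n}\weakly y_k$.
\end{proof}

\begin{example}\label{ex:finite}
Let $N\ge1$, $X=\mathbb R$, $S=\{0\}$, and $T_0(0)=1$. Set $y_k=0$ for $k\le N$
and $y_k=1$ for $k>N$. Then \eqref{e:ab} holds with $\ve_k=1$ for $k<N$ and
$\ve_k=0$ for $k\ge N$. We obtain $T^kz_n\weakly0$ for all $k\le N$,
$\|z_n\|^2=N$, and $\|T0\|=1$. Thus Corollary~\ref{c:chain}(ii) is sharp, and
no finite set is demiclosing.
\end{example}

\section{Weak Demiclosedness Principles}\label{s:3}

From now on,
\begin{equation}
K=\{0=k_0<k_1<k_2<\cdots\}\text{ is infinite, with \emph{gaps} }
d_j=k_{j+1}-k_j.
\end{equation}
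A \emph{length function} is an even subadditive function
$\rho\colon\ZZ\to[0,+\infty[$ with $\rho(0)=0$. Given a Borel probability
measure $\mu$ on the unit circle $\TT$, set
\begin{equation}
\widehat\mu(i)=\int_\TT\lambda^i\,d\mu(\lambda)\quad\text{and}\quad
\rho_\mu(d)=\sup_{i\in\ZZ}\big|\widehat\mu(i+d)-\widehat\mu(i)\big|.
\end{equation}
Then $\rho_\mu$ is a length function, and $\rho_\mu(1)=0$ if and only if $\mu$
is the point mass $\delta_1$. Note that $\rho_{\delta_\lambda}(d)=|\lambda^d-1|$.

We need the following observation, which goes back to Edelstein \cite{Edel}.

\begin{lemma}\label{l:Edel}
Let $T$ be a nonexpansive operator on a normed space, and suppose that
$T^{n_l}z\to z$, where $n_l\to\infty$. Set $\sigma(d)=\|T^{|d|}z-z\|$ for
$d\in\ZZ$. Then $\|T^iz-T^mz\|=\sigma(i-m)$ for all $i,m\in\NN$. In particular,
$\sigma$ is a length function.
\end{lemma}
\begin{proof}
Fix $d\in\NN$. The sequence $(\|T^{m+d}z-T^mz\|)_{m\in\NN}$ is nonincreasing,
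starts at $\sigma(d)$, and tends to $\sigma(d)$ along $m=n_l$. So it is
constant. Subadditivity now follows from the triangle inequality.
\end{proof}

\begin{theorem}[characterization of demiclosing sets]\label{t:main}
The set $K$ is demiclosing if and only if $\delta_1$ is the only probability
measure $\mu$ on $\TT$ such that
\begin{equation}\label{e:crit}
\sum_{j\in\NN}\rho_\mu(d_j)<+\infty.
\end{equation}
If $K$ is not demiclosing, then \eqref{e:WDP} fails in every
infinite-dimensional Hilbert space, for an operator that has a fixed point.
\end{theorem}
\begin{proof}
Suppose first that $T\colon X\to X$ is nonexpansive, that $T^kz_n\weakly z$ for
all $k\in K$, and that $Tz\neq z$. We construct a measure $\mu\ne\delta_1$
satisfying \eqref{e:crit}. Set $\psi(i)=\|T^{|i|}z-z\|^2$ for $i\in\ZZ$. Apply
Theorem~\ref{t:chain} with $T_j=T^{d_j}$, $z_{j,n}=T^{k_j}z_n$, and $y_j=z$,
and take $x=T^iz$ in \eqref{e:chain}. We obtain a summable sequence $(\ve_j)$
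such that
\begin{equation}\label{e:onesided}
(\forall j\in\NN)(\forall i\in\NN)\quad \psi(i+d_j)\le\psi(i)+\ve_j.
\end{equation}
Set $n_l=k_{2l}-k_l\ge l$. Using \eqref{e:onesided} repeatedly, starting from
$\psi(0)=0$, we get
\begin{equation}\label{e:rec}
\psi(n_l)\le\sum_{j\ge l}\ve_j\to0.
\end{equation}
By Lemma~\ref{l:Edel}, $\sqrt\psi$ is a length function and
\begin{equation}\label{e:iso}
(\forall i\in\NN)(\forall m\in\NN)\quad\|T^iz-T^mz\|^2=\psi(i-m).
\end{equation}
In particular, $\psi(i+n_l)\to\psi(i)$ for every $i\in\ZZ$. Applying
\eqref{e:onesided} at $i+n_l$ and letting $l\to\infty$, we see that it holds
for all $i\in\ZZ$. Since $\psi$ is even, replacing $i$ by $-i-d_j$ gives
$\psi(i)\le\psi(i+d_j)+\ve_j$. Therefore
\begin{equation}\label{e:twosided}
(\forall j\in\NN)(\forall i\in\ZZ)\quad|\psi(i+d_j)-\psi(i)|\le\ve_j.
\end{equation}
The kernel $\exp(-\|x-y\|^2)$ is positive semidefinite on every Hilbert space
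\cite{Schoenberg}. So, by \eqref{e:iso}, $\exp(-\psi)$ is a positive definite
function on $\ZZ$. Herglotz's theorem provides a probability measure $\mu$ on
$\TT$ with $\widehat\mu=\exp(-\psi)$. Since $t\mapsto\exp(-t)$ is $1$-Lipschitz
on $[0,+\infty[$, \eqref{e:twosided} implies $\rho_\mu(d_j)\le\ve_j$. Finally,
$\mu\ne\delta_1$ because $\psi(1)>0$.

Conversely, suppose that $\mu\ne\delta_1$ satisfies \eqref{e:crit}. Let $X$ be
the complex space $L^2(\mu)$, viewed as a real Hilbert space. For $i\in\ZZ$,
let $x_i\in X$ be the function $\lambda\mapsto\lambda^i$, and this time set
$\psi=2-2\operatorname{Re}\widehat\mu$. Then, for all integers $i,m,d$,
\begin{equation}\label{e:psi}
\|x_i-x_m\|^2=\psi(i-m)\quad\text{and}\quad
|\psi(i+d)-\psi(i)|\le2\rho_\mu(d).
\end{equation}
Let $T_0$ be multiplication by $\lambda$, restricted to
$S=\{0\}\cup\{x_i\mid i\in\ZZ\}$. We follow the orbit of $x_0$, but restart it
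at every time in $K$. Thus, for $k_j\le k<k_{j+1}$, set
\begin{equation}
\nu(k)=k-k_j,\qquad y_k=x_{\nu(k)},\qquad
s_k=\begin{cases}d_j,&\text{if }k+1=k_{j+1};\\0,&\text{otherwise.}\end{cases}
\end{equation}
Then $\nu(k+1)=\nu(k)+1-s_k$, and the numbers $\ve_k=2\rho_\mu(s_k)$ are
summable by \eqref{e:crit}. It follows from \eqref{e:psi} that
\begin{subequations}
\begin{align}
\|y_{k+1}-T_0x_i\|^2&=\psi\big(\nu(k)-i-s_k\big)\le\|y_k-x_i\|^2+\ve_k,\\
\|y_{k+1}-y_{l+1}\|^2&=\psi\big(\nu(k)-\nu(l)-s_k+s_l\big)
\le\|y_k-y_l\|^2+\ve_k+\ve_l.
\end{align}
\end{subequations}
Inequality \eqref{e:a} also holds at $x=0$, since every $y_k$ is a unit vector.
Theorem~\ref{t:real} now yields a nonexpansive extension $T$ of $T_0$ to a
separable space $Y$, and a sequence $(z_n)_\nnn$, such that
$T^kz_n\weakly y_k=x_0$ for all $k\in K$. We have $T0=0$, while
$Tx_0=x_1\ne x_0$ because $\mu\ne\delta_1$. Every infinite-dimensional Hilbert
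space contains a copy of $Y$, and there we use $T\circ P_Y$.
\end{proof}

\begin{corollary}[firm nonexpansiveness principle]
If $T$ is firmly nonexpansive, then \eqref{e:WDP} holds for every infinite
set $K$.
\end{corollary}
\begin{proof}
Assume the hypothesis of \eqref{e:WDP}; then \eqref{e:rec} and \eqref{e:iso}
hold. For a firmly nonexpansive $T$, the equality $\|Tx-Ty\|=\|x-y\|$ implies
$Tx-Ty=x-y$. Hence \eqref{e:iso} gives $T^iz=z+i(Tz-z)$, and \eqref{e:rec}
forces $Tz=z$.
\end{proof}

The criterion can nearly be read off from point masses.

\begin{corollary}\label{c:lambda}
Each of the following statements implies the next.
\begin{enumerate}
\item[\rm(i)] Some $\lambda\in\TT\smallsetminus\{1\}$ satisfies
$\sum_j|\lambda^{d_j}-1|<+\infty$.
\item[\rm(ii)] $K$ is not demiclosing.
\item[\rm(iii)] Some $\lambda\in\TT\smallsetminus\{1\}$ satisfies
$\sum_j|\lambda^{d_j}-1|^p<+\infty$ for every $p>1$.
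\end{enumerate}
\end{corollary}
\begin{proof}
(i)$\Rightarrow$(ii): Take $\mu=\delta_\lambda$ in Theorem~\ref{t:main}.

(ii)$\Rightarrow$(iii): Let $\mu\ne\delta_1$ satisfy \eqref{e:crit}, and let
$1<p\le2$. For $0<\theta\le\pi$, set
$N=\lfloor\pi/\theta\rfloor\ge\pi/(2\theta)$. Since
$1-\cos t\ge2t^2/\pi^2$ on $[0,\pi]$,
\begin{equation}\label{e:cos}
\sum_{n\ge1}\frac{1-\cos n\theta}{n^{1+p}}
\ge\frac{2\theta^2}{\pi^2}\sum_{n=1}^Nn^{1-p}
\ge\frac{2\theta^2}{\pi^2}N^{2-p}\ge\Big(\frac\theta\pi\Big)^p.
\end{equation}
Let $\theta_j(\lambda)\in[0,\pi]$ be the absolute value of the argument of
$\lambda^{d_j}$. Then $|\lambda^{d_j}-1|\le\theta_j(\lambda)$ and
$\int(1-\cos n\theta_j)\,d\mu\le\rho_\mu(nd_j)\le n\rho_\mu(d_j)$. By
\eqref{e:cos},
\begin{equation}
\int_\TT\sum_j|\lambda^{d_j}-1|^p\,d\mu(\lambda)
\le\pi^p\sum_{n\ge1}n^{-p}\;\sum_j\rho_\mu(d_j)<+\infty.
\end{equation}
Taking a sequence of exponents decreasing to $1$, we see that $\mu$-almost every
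$\lambda$ has the summability property in (iii). Since $\mu\neq\delta_1$, one
such $\lambda$ is different from $1$.
\end{proof}

\begin{example}\label{ex:Fib}
Let $F_1=F_2=1,F_3=2,\ldots$ be the Fibonacci numbers, let
$\alpha=(1+\sqrt5)/2$, and set $\lambda=\exp(2\pi\ii\alpha)$. Since
$F_{m+1}-\alpha F_m=(-1/\alpha)^m$, we have
$|\lambda^{F_m}-1|\le2\pi\alpha^{-m}$. By Corollary~\ref{c:lambda}, the set
consisting of $0$ and the Fibonacci numbers is not demiclosing.

Now let $s\ge1$, and let the gaps of $K$ be $F_1,F_2,\ldots$ in this order,
with $F_m$ repeated $\lceil F_m/m^s\rceil$ times. If $s>1$, then
Corollary~\ref{c:lambda}(i) holds, and $K$ is not demiclosing.

If $s=1$, then $K$ is demiclosing. Indeed, let $\mu$ satisfy \eqref{e:crit} and
set $b_m=F_m\rho_\mu(F_m)$. Then $\sum_mb_m/m<+\infty$, and so
$\varliminf(b_m+b_{m+1})=0$. Cassini's identity $F_{m-1}F_{m+1}-F_m^2=(-1)^m$
gives $\rho_\mu(1)\le b_m+b_{m+1}$. Hence $\mu=\delta_1$.

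Nevertheless, for $s=1$ the number $\lambda$ satisfies
Corollary~\ref{c:lambda}(iii), and $(\lambda^{k_j})_{j\in\NN}$ even converges.
To see the latter, note that the $m$th run of gaps turns $\lambda^{k_j}$
monotonically through the angle
$2\pi(-1)^{m+1}/(\sqrt5\,m)+O(\alpha^{-m})$, and that these angles form a
convergent series.
\end{example}

\begin{remark}
Thus (iii) does not imply (ii) in Corollary~\ref{c:lambda}. We do not know
whether (ii) implies (i), that is, whether point masses suffice in
Theorem~\ref{t:main}.
\end{remark}

\section{Demiclosing Sets of Polynomial Growth}\label{s:4}

We call $K$ \emph{aperiodic} if no integer $q\ge2$ divides all but finitely
many of its gaps. Equivalently, $K$ is not eventually contained in a single
residue class modulo any $q\ge2$. Every demiclosing set is aperiodic: take
$\lambda=\exp(2\pi\ii/q)$ in Corollary~\ref{c:lambda}(i). The Fibonacci numbers
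show that the converse is false. We now find the growth rate up to which it is
true.

\begin{lemma}\label{l:aper}
Suppose that $K$ is aperiodic, let $\rho$ be a length function such that
$\rho(d_j)\to0$, and let $q\ge1$ be an integer. Then
$\rho(1)\le\sup_{m\in\ZZ}\rho(qm)$.
\end{lemma}
\begin{proof}
Let $R\subseteq\ZZ/q\ZZ$ be the set of residues taken infinitely often by the
gaps. All but finitely many gaps have their residue in $R$, so by aperiodicity
$R$ lies in no proper subgroup. Hence the residue of $1$ is a sum of, say, $L$
elements of $R$. Therefore we can write $1=qm+d_{j_1}+\cdots+d_{j_L}$, with $L$
fixed and $j_1,\ldots,j_L$ as large as we please. Now use subadditivity.
\end{proof}

\begin{theorem}[quadratic growth]\label{t:quad}
Suppose that $k_j=O(j^2)$. Then $K$ is demiclosing if and only if it is
aperiodic.
\end{theorem}
\begin{proof}
Suppose that $K$ is aperiodic and that $k_j\le Cj^2$ for all $j$. Let $\rho$ be
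a length function with $\sum_j\rho(d_j)<+\infty$. By Theorem~\ref{t:main}, it
suffices to show that $\rho(1)=0$.

For $t\in\NN$, consider the $2^t$ indices $j$ with $2^t\le j<2^{t+1}$. The
corresponding gaps have sum at most $4C\cdot4^t$. Let $\eta_t$ be the sum of
the corresponding numbers $\rho(d_j)$, so that $\sum_t\eta_t<+\infty$. At most
a third of these indices satisfy $d_j>12C\cdot2^t$, and at most a third satisfy
$\rho(d_j)>3\eta_t2^{-t}$. Hence there is a gap $D_t$ such that
$D_t\le12C\cdot2^t$ and $\rho(D_t)\le3\eta_t2^{-t}$. Consequently,
\begin{equation}\label{e:D}
(\forall t\in\NN)\quad(D_t+D_{t+1})\,\rho(D_t)\le108\,C\eta_t.
\end{equation}

Fix $s\in\NN$, and choose $u\ge s$ such that $q:=D_u=\min_{t\ge s}D_t$. Let
$m\in\NN$ and $v>u$. Divide $m$ by $D_v$, then the remainder by $D_{v-1}$, and
so on down to $D_u$. This yields nonnegative integers $c,c_u,\ldots,c_v$ such
that
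\begin{equation}
m=c+\sum_{t=u}^vc_tD_t,\qquad c<D_u,\qquad c_vD_v\le m,\qquad
c_tD_t<D_{t+1}\quad(u\le t<v).
\end{equation}
Since $q\le D_t$ for $t\ge u$, we have $qc_v\le m$, and $qc_t\le D_{t+1}$ for
$u\le t<v$. By subadditivity and \eqref{e:D},
\begin{subequations}
\begin{align}
\rho(qm)&\le c\,\rho(q)+\sum_{t=u}^vqc_t\,\rho(D_t)\\
&\le D_u\rho(D_u)+\sum_{t=u}^{v-1}D_{t+1}\rho(D_t)+m\rho(D_v)\\
&\le108\,C\sum_{t\ge s}\eta_t+m\rho(D_v).
\end{align}
\end{subequations}
As $v\to\infty$, the last term tends to $0$. Thus $\rho$ is bounded on $q\ZZ$ by
$108\,C\sum_{t\ge s}\eta_t$, and Lemma~\ref{l:aper} gives the same bound for
$\rho(1)$. Letting $s\to\infty$, we conclude that $\rho(1)=0$.
\end{proof}

\begin{theorem}[optimality of quadratic growth]\label{t:sharp}
Let $h\colon\NN\to[0,+\infty[$ satisfy $h(j)\to+\infty$. Then there is an
aperiodic set $K$ that is not demiclosing and satisfies $k_j\le j^2h(j)$ for
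all large $j$.
\end{theorem}
\begin{proof}
Let $q_1<q_2<\cdots$ be the denominators of the continued fraction convergents
of an irrational number $\alpha$. Recall that $q_m$ and $q_{m+1}$ are coprime
and that $\operatorname{dist}(q_m\alpha,\ZZ)<1/q_{m+1}$. Choosing the partial
quotients of $\alpha$ recursively and large enough, we arrange that the
integers $J_m=\lfloor q_m/2^m\rfloor$ are positive and strictly increasing, and
that $h(j)\ge2^{m+1}$ whenever $j\ge J_m$. Define $K$ by its gaps:
\begin{equation}
d_j=1\quad(j<J_1),\qquad d_j=q_m\quad(J_m\le j<J_{m+1}).
\end{equation}
Coprimality shows that $K$ is aperiodic. If $J_m\le j<J_{m+1}$, then
$d_j\le2^m(J_m+1)\le2^{m+1}j\le jh(j)$. Since the gaps are nondecreasing,
$k_j\le jd_j\le j^2h(j)$. Finally, $\lambda=\exp(2\pi\ii\alpha)$ satisfies
\begin{equation}
\sum_{j\ge J_1}|\lambda^{d_j}-1|\le2\pi\sum_{m\ge1}\frac{J_{m+1}}{q_{m+1}}
\le2\pi\sum_{m\ge1}2^{-m-1}<+\infty,
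\end{equation}
and Corollary~\ref{c:lambda} applies.
\end{proof}

\begin{example}
The squares form a demiclosing set. The set consisting of $0$ and the primes is
not demiclosing, since almost all of its gaps are even. It becomes demiclosing
once we add any infinite set of even numbers. Indeed, Chebyshev's estimate gives
$k_j=O(j^2)$, and by Dirichlet's theorem the primes are not eventually in one
residue class modulo any $q\ge3$.
\end{example}

When $k_j$ is exactly a polynomial in $j$, its degree does not matter, and the
principle holds in all uniformly convex spaces, as Browder's does. We use the
following result in place of \eqref{e:Opial}.

\begin{fact}[Bruck]\label{f:Bruck} {\rm (See \cite[Theorem~2.1]{Bruck81}.)}
Let $C$ be a bounded closed convex subset of a uniformly convex Banach space
$E$. Then there is a continuous strictly increasing function
$\gamma\colon[0,+\infty[\,\to[0,+\infty[$ with $\gamma(0)=0$ such that, for
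every nonexpansive $S\colon C\to E$ and every finite convex combination
$\sum_i\omega_ix_i$ of points of $C$,
\begin{equation}
\gamma\Big(\Big\|S\Big(\sum_i\omega_ix_i\Big)-\sum_i\omega_iSx_i\Big\|\Big)
\le\max_{i,m}\big(\|x_i-x_m\|-\|Sx_i-Sx_m\|\big).
\end{equation}
\end{fact}

\begin{theorem}[polynomial sets]\label{t:poly}
Suppose that $K$ is aperiodic and that $k_j$ is a polynomial in $j$, for
instance $k_j=j^p$ with an integer $p\ge1$. Then \eqref{e:WDP} holds for every
nonexpansive operator $T$ on a uniformly convex Banach space $E$.
\end{theorem}
\begin{proof}
Assume that $T^kz_n\weakly z$ for all $k\in K$, and set
$r=\sup_{n,m}\|z_n-z_m\|$. For $k\in K$, we have
$\|T^kz_n-z\|\le\varliminf_m\|T^kz_n-T^kz_m\|\le r$. Let $\gamma$ be given by
Fact~\ref{f:Bruck} for the closed ball with centre $z$ and radius $r$. By
Ramsey's theorem and a diagonal argument, we may assume that, for every $j$,
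\begin{equation}
\|T^{k_j}z_n-T^{k_j}z_m\|\to\beta_j\quad\text{as $n,m\to\infty$ with $n\ne m$.}
\end{equation}
The sequence $(\beta_j)$ is nonincreasing, hence convergent.

Let $j<l$. By Mazur's theorem in $E\times E$, for every $N$ the pair $(z,z)$ is
a norm limit of convex combinations of the pairs $(T^{k_j}z_n,T^{k_l}z_n)$ with
$n\ge N$. Applying Fact~\ref{f:Bruck} to $S=T^{k_l-k_j}$ and letting
$N\to\infty$, we obtain
\begin{equation}
\gamma\big(\|T^{k_l-k_j}z-z\|\big)\le\beta_j-\beta_l.
\end{equation}
The choice $l=2j$ shows that Lemma~\ref{l:Edel} applies, so
$\sigma(d)=\|T^{|d|}z-z\|$ is a length function. The choice $l=j+1$ shows that
$\sigma(d_j)\to0$.

Let $p$ be the degree of the polynomial. The $p$th difference of $(k_j)$ is a
constant integer $q\ge1$, and it is a combination of $d_j,\ldots,d_{j+p-1}$ with
integer coefficients independent of $j$. Hence $\sigma(q)=0$, and so $\sigma$
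vanishes on $q\ZZ$. By Lemma~\ref{l:aper}, $\|Tz-z\|=\sigma(1)=0$.
\end{proof}

\section{Application to Peaceman-Rachford splitting}\label{s:5}

Let $A$ and $B$ be maximally monotone operators on $X$. Write
$J_A=(\Id+A)^{-1}$ and $R_A=2J_A-\Id$, and likewise for $B$. The
Peaceman-Rachford operator
\begin{equation}
T=R_BR_A
\end{equation}
is nonexpansive, and $J_A(\Fix T)=\zer(A+B)$; see \cite[Section~25.1]{BC}. The
argument in \cite[Section~4]{Bau} identifies the weak limit of the shadow
sequence of the Douglas-Rachford algorithm by using that its steps tend to $0$
in norm. For $T$ this may fail, but weak information is enough.

\begin{theorem}\label{t:PR}
Suppose that $K$ is demiclosing, and let $(z_n)_\nnn$ be a sequence in $X$ such
that
\begin{equation}
(\forall k\in K)\quad T^kz_n\weakly z\quad\text{and}\quad J_AT^kz_n\weakly x.
\end{equation}
Then $x=J_Az\in\zer(A+B)$.
\end{theorem}
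\begin{proof}
Since $K$ is demiclosing, $z\in\Fix T$, and so $J_Az\in\zer(A+B)$. Apply to
$z_n$, one after another, the nonexpansive operators
\begin{equation}
R_A,\quad T^{d_0-1}R_B,\quad R_A,\quad T^{d_1-1}R_B,\quad\ldots
\end{equation}
This produces the points $T^{k_j}z_n$ and $R_AT^{k_j}z_n$ in alternation, with
weak limits $z$ and $2x-z$, respectively. By Corollary~\ref{c:chain}(i),
$R_Az=2x-z$, i.e., $J_Az=x$.
\end{proof}

\begin{corollary}
Let $(z_n)_\nnn$ be a bounded sequence in $X$, set $x_n=J_Az_n$, and suppose
that
\begin{equation}
z_{n+1}-Tz_n\to0,\qquad z_{n+1}-z_n\weakly0,\qquad x_{n+1}-x_n\weakly0.
\end{equation}
Then every weak sequential cluster point $(z,x)$ of $(z_n,x_n)_\nnn$ satisfies
$x=J_Az\in\zer(A+B)$.
\end{corollary}
\begin{proof}
Suppose that $(z_{m_n},x_{m_n})\weakly(z,x)$, and let $k\in\NN$. Then
$(z_{m_n+k},x_{m_n+k})\weakly(z,x)$. By induction on $k$, we also have
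$z_{m_n+k}-T^kz_{m_n}\to0$. Hence Theorem~\ref{t:PR} applies to
$(z_{m_n})_\nnn$ with $K=\NN$.
\end{proof}

\begin{remark}
The errors $z_{n+1}-Tz_n$ need not be summable, and no Fej\'er monotonicity is
used. The condition on $K$ in Theorem~\ref{t:PR} cannot be relaxed. Indeed, if
$B=0$, then $T=R_A$ is an arbitrary nonexpansive operator. In the counterexample
of Theorem~\ref{t:main}, the sequence $T^{k+1}z_n$ has the weak limit $x_1$ for
every $k\in K$ with $k+1\notin K$. Every large $k\in K$ is of this kind, because
$\rho_\mu(d_j)\to0$ while $\rho_\mu(1)>0$. After deleting finitely many elements
of $K$ and translating, both hypotheses of Theorem~\ref{t:PR} therefore hold,
with $z=x_0$ and $x=(x_0+x_1)/2$. In that construction we may add all of
$\operatorname{conv}\{x_0,x_1\}$ to $S$, since \eqref{e:a} is an affine
condition on $x$ when $T_0$ is a linear isometry. Then $Tx=(x_1+x_2)/2$, and
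$x\notin\zer A=\Fix T$ unless $\mu$ is carried by $\{-1,1\}$. In the remaining
case the gaps are eventually even, and $x=J_Az$ may be a zero although
$z\notin\Fix T$. So the precise statement is that the conclusion $z\in\Fix T$,
on which the proof rests, requires $K$ to be demiclosing.
\end{remark}

\end{document}
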